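# The Price of Adaptivity for the Compatibility Condition with High-Dimensional Bounded Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many sequentially collected samples are needed for the sample Gram matrix to inherit the compatibility condition from the conditional second-moment matrices of the covariates. There are $d$ bounded covariates and a fixed set of $s$ significant ones. For a fixed compatibility constant, we show that $O(s\log^2 s\log d)$ samples suffice under every adaptive sampling rule. With independent contexts and polynomially many arms in $s$, $O(s\log s\log d)$ samples suffice under every policy.

Our main result is that this difference is real. Let the compatibility constant be a small fixed number, let $s$ be large, and let $2s\le d\le\exp(s^{1/10})$. If the samples are collected in $J\le \log s/\log\log s$ batches, then the worst-case sample size is $\Theta(Js\log s\log d)$. Hence, in this range, the bound for arbitrary sampling rules is tight up to a factor $\log\log s$. The designs that force this cost have conditional second-moment matrices that vary with the history, although each of them satisfies the compatibility condition. The case $J=1$ shows that $O(s\log d)$ i.i.d. samples do not suffice, even for a fixed support.

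## 1 Introduction

Decision-makers who personalize treatments, prices or advertisements learn from data that their own earlier decisions have shaped. When the covariates are high-dimensional, they rely on sparse estimators such as the Lasso or the minimax concave penalized (MCP) estimator. The standard guarantees for these estimators require the *sample* Gram matrix to satisfy the compatibility condition, whereas the model only supplies this condition for *population* matrices. The number of samples needed to pass from the population to the sample determines when these guarantees begin to apply.

For bounded covariates, the bandit literature usually makes this passage entry by entry, which takes order $s^2\log d$ samples. Wang et al. [2018], in the supplement to their analysis of the MCP-Bandit algorithm, state a much stronger result. Their Lemma 2 asserts that order $s\log d$ i.i.d. samples are enough, and they treat adaptive data by finding an i.i.d. subsample within it. This leads to two questions. What is the correct sample size? And does the answer change for adaptive data when no i.i.d. subsample is available?

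In this paper, we answer both questions, up to a factor $\log\log s$ in the fully adaptive case. The table lists the worst-case sample size for a small fixed compatibility constant, large $s$, and $2s\le d\le \exp(s^{1/10})$.

| Sampling rule | Necessary | Sufficient |
|---|---|---|
| i.i.d. samples | $s\log s\log d$ | $s\log s\log d$ |
| Independent contexts, at most $s$ arms, any policy | $s\log s\log d$ | $s\log s\log d$ |
| $J\le\log s/\log\log s$ batches | $Js\log s\log d$ | $Js\log s\log d$ |
| Arbitrary | $s\log^2 s\log d/\log\log s$ | $s\log^2 s\log d$ |

The third line says that each additional batch can cost as much as an entire i.i.d. sample. This is unexpected. The usual concentration inequalities for independent sums, including those for matrices, hold for martingales at the same rate. The compatibility condition does not behave this way.

The failure below these sample sizes is complete: the design matrix has a kernel vector inside the compatibility cone. Our construction shows that the rare rows missed by one batch leave a subspace unobserved. The next batch can be designed to repeat the same experiment inside that subspace, at almost no additional $\ell_1$ cost.

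## 2 Literature Review

This research is related to the high-dimensional bandit literature. Bastani and Bayati [2020] and Wang et al. [2018] obtain compatibility from an i.i.d. subsample. Oh et al. [2021], Ariu et al. [2022] and Lee et al. [2025] apply martingale inequalities to the entries of the Gram matrix. The entrywise approach [van de Geer and Bühlmann, 2009] gives sample sizes quadratic in $s$. Our upper bounds are nearly linear in $s$ and require no i.i.d. subsample.

Our research is also connected to the literature on random matrices with independent bounded rows. Rudelson and Zhou [2013] prove restricted eigenvalue bounds with order $s\log d\log^3(s\log d)$ rows. Building on Bourgain [2014], Haviv and Regev [2017] prove the restricted isometry property with order $s\log^2s\log d$ rows, and Brugiapaglia et al. [2021] extend this to general covariances. Recently, Burstein et al. [2026] used an entropic descent argument to reach order $s\log (2s)\log(2ed/s)$ for unitary matrices with entries of equal modulus. This matches the lower bound of Błasiok et al. [2019] for Hadamard matrices, in which the support of the kernel vector depends on the sample.

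Our upper bounds adapt these methods. Proposition 1 is a martingale version of the multiscale sampling argument of Bourgain and of Haviv and Regev. Proposition 2 uses an entropic descent, so its case of independent rows should be regarded as an adaptation of Burstein et al. [2026]. A single-scale version of that device appears in Zhang [2002]. We combine it with sequential symmetrization [Rakhlin et al., 2015] and place the adaptive rows in a pool of independent ones, in the spirit of Haghtalab et al. [2021].

The lower bound is our main contribution. It shows that the logarithm removed by Burstein et al. [2026] returns for adaptive rows, up to $\log\log s$. We know of no earlier separation between independent and adaptive bounded rows for this problem, and of no earlier lower bound above $s\log d$ for a fixed support.

## 3 Model Settings

Consider covariate vectors $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathbb R^d$ adapted to a filtration $\{\mathcal F_t\}$, with $\mathcal F_0$ trivial. We call this sequence a *design*, and denote by $\boldsymbol X$ the matrix with rows $\boldsymbol x_t^T$. Define

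$$\Sigma_t=\mathbb E[\boldsymbol x_t\boldsymbol x_t^T\mid\mathcal F_{t-1}],\qquad \bar\Sigma_n=\frac1n\sum_{t=1}^n\Sigma_t,\qquad \hat\Sigma_n=\frac1n\boldsymbol X^T\boldsymbol X .$$

Fix an index set $S\subset[d]$ with $|S|=s$. The compatibility constant of a positive semidefinite matrix $M$ is

$$\phi^2(M)\doteq\inf\left\{\frac{s\,\boldsymbol v^TM\boldsymbol v}{\|\boldsymbol v_S\|_1^2}:\ \boldsymbol v\ne0,\ \|\boldsymbol v_{S^c}\|_1\le3\|\boldsymbol v_S\|_1\right\}.$$

We use two assumptions.

**A. 1** (Bounded covariates) $\|\boldsymbol x_t\|_\infty\le x_{\max}$ for all $t$.

**A. 2** (Compatibility condition) $\phi^2(\bar\Sigma_n)\ge\phi^2>0$ almost surely.

Assumption A.2 holds whenever $\phi^2(\Sigma_t)\ge\phi^2$ for every $t$. Our lower bound will satisfy this stronger condition. We write

$$\kappa\doteq s x_{\max}^2/\phi^2\ge1 .$$

Two special classes of designs will be considered.

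A design is **$K$-armed** if $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$ for independent random elements $Z_t$, and $\boldsymbol x_t=\pi_t(Z_1,\dots,Z_t)$, where $\pi_t(z_1,\dots,z_t)$ always belongs to a set $\mathcal X_t(z_t)$ of at most $K$ vectors satisfying A.1.

Every policy in a $K$-armed bandit with independent contexts generates such a design. Indeed, $Z_t$ can contain the context, the policy's randomization and the randomness of the reward. In the model of Wang et al. [2018], where all arms share one covariate vector, the data of a given arm form a $2$-armed design: each row is either the user's covariate vector or zero.

A design has **$J$ batches** if there are deterministic times $0=t_0\le\dots\le t_J=n$ such that, for $t_{j-1}<t\le t_j$, the conditional law of $\boldsymbol x_t$ given $\mathcal F_{t-1}$ is $\mathcal F_{t_{j-1}}$-measurable. A design with one batch has independent rows.

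Logarithms are natural. The letter $C$ denotes a universal constant, and $C_\varepsilon$ a constant depending only on $\varepsilon$. Both may change between lines.

## 4 Sample Size for the Compatibility Condition

### 4.1 Upper Bounds

**Theorem 1.** *Under A.1 and A.2, let $\delta\in(0,1)$ and suppose that*

$$n\ge C\kappa\big(\Lambda\log(2d)+\log(1/\delta)\big),\tag{1}$$

*where*

- *(a) $\Lambda=\log^2(2\kappa)$ for an arbitrary design;*
- *(b) $\Lambda=\log(2\kappa K)$ for a $K$-armed design;*
- *(c) $\Lambda=J\log(2\kappa)$ for a design with $J$ batches.*

*Then $\phi^2(\hat\Sigma_n)\ge\phi^2/2$ with probability at least $1-\delta$.*

### 4.2 Lower Bound

**Theorem 2.** *There are universal constants $c_1,\phi_0,s_0>0$ with the following property. Let $s\ge s_0$, $2s\le d\le\exp(s^{1/10})$, $0<\phi\le\phi_0$ and $J\ge1$, and suppose that*

$$n\le c_1\min\left\{J,\frac{\log s}{\log\log s}\right\}\frac{s}{\phi^2}\log s\log d .\tag{2}$$

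*Then there is a design with $J$ batches, whose rows are conditionally i.i.d. within each batch, such that:*

1. *almost surely, $\|\boldsymbol x_t\|_\infty\le1$ and $\phi^2(\Sigma_t)\ge\phi^2$ for every $t$;*
2. *with probability at least $1-s^{-1/20}$, there is a vector $\boldsymbol v\neq0$ with*
$$\boldsymbol X\boldsymbol v=0\qquad\text{and}\qquad\|\boldsymbol v_{S^c}\|_1\le\tfrac12\|\boldsymbol v_S\|_1 .$$

*In particular, $\phi^2(\hat\Sigma_n)=0$ on this event.*

For a class of designs, let $n^*$ be the smallest integer with the following property: every design in the class that has $n\ge n^*$ rows and satisfies A.1 and A.2 has $\phi^2(\hat\Sigma_n)\ge\phi^2/2$ with probability at least $1/2$.

**Corollary 1.** *Let $x_{\max}=1$, $s\ge s_0$, $2s\le d\le\exp(s^{1/10})$ and $1/s\le\phi\le\phi_0$. Then, with universal implied constants:*

- *(a) $n^*\asymp\kappa\log s\log d$ for i.i.d. designs, and for $K$-armed designs with $K\le s$;*
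- *(b) $n^*\asymp J\kappa\log s\log d$ for designs with $J\le\log s/\log\log s$ batches;*
- *(c) $\kappa\log^2s\log d/\log\log s\lesssim n^*\lesssim\kappa\log^2s\log d$ for arbitrary designs.*

Taking $J=1$, $\phi=\phi_0$ and $s$ large, Theorem 2 contradicts Lemma 2 in the supplement of Wang et al. [2018]. In the proof of that lemma, one deviation term has order $s^{-1/2}$, while it needs to have order $s^{-1}$. Our counterexample concerns only the lemma. Their regret theorem takes its forced-sampling parameter to be of order $s^2\log d$.

### 4.3 The Lasso under Non-i.i.d. Samples

Suppose that $y_t=\boldsymbol x_t^T\boldsymbol\beta^{true}+\epsilon_t$, where $\boldsymbol\beta^{true}$ is supported on $S$. Let $\epsilon_t$ be $\mathcal F_t$-measurable, and centered and $\sigma$-sub-Gaussian given $(\mathcal F_{t-1},\boldsymbol x_t)$. Let $\hat{\boldsymbol\beta}$ minimize $\frac1{2n}\|\boldsymbol y-\boldsymbol X\boldsymbol\beta\|_2^2+\lambda\|\boldsymbol\beta\|_1$.

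**Corollary 2.** *Under the conditions of Theorem 1, if $\lambda=2\sigma x_{\max}\sqrt{2\log(2d/\delta)/n}$ with $\sigma>0$, then $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^{true}\|_1\le24s\lambda/\phi^2$ with probability at least $1-2\delta$.*

Conversely, on the event in Theorem 2, take $\boldsymbol\beta^{true}=\boldsymbol v_S$ and no noise. The vector $-\boldsymbol v_{S^c}$ fits the data exactly with at most half the $\ell_1$ norm. Hence $\|\hat{\boldsymbol\beta}-\boldsymbol\beta^{true}\|_1\ge\frac12\|\boldsymbol\beta^{true}\|_1$ for every $\lambda>0$. This parameter vector depends on the realized design. We do not claim that (1) is necessary for estimating one parameter vector fixed in advance.

## 5 Key Steps of the Analysis

### 5.1 Concentration over the $\ell_1$ Ball

Theorem 1 follows from two deviation inequalities. Neither requires A.2.

**Proposition 1.** *Let $x_{\max}=1$, $\varepsilon,\delta\in(0,1)$ and $\gamma\in(0,1/2]$. For any design, with probability at least $1-\delta$, the following holds for all $n$ and all $\|\boldsymbol v\|_1\le1$:*

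$$|\boldsymbol v^T(\hat\Sigma_n-\bar\Sigma_n)\boldsymbol v|\le\varepsilon\,\boldsymbol v^T\bar\Sigma_n\boldsymbol v+C_\varepsilon\left(\gamma^2+\frac{\log^2(1/\gamma)\log(2d)+\log(1/\delta)}{n}\right).$$

**Proposition 2.** *Let $x_{\max}=1$, $\varepsilon\in(0,1)$ and $\ell=\log(2d)$, and define*

$$Y=n\sup_{\|\boldsymbol v\|_1\le1}\left\{|\boldsymbol v^T(\hat\Sigma_n-\bar\Sigma_n)\boldsymbol v|-\varepsilon\,\boldsymbol v^T\bar\Sigma_n\boldsymbol v\right\}.$$

*For any $K$-armed design, $\log\mathbb E\exp(Y/C_\varepsilon)\le\ell\log(2+nK/\ell)$.*

### 5.2 Idea of the Lower Bound

We encode $L\asymp\log d$ unit vectors $\boldsymbol\theta_1,\dots,\boldsymbol\theta_L$ in the coordinates $\boldsymbol v_S$, and call them *layers*. Each layer has a dictionary of $N\approx s^{1/4}$ vectors. A *probe* is a row that reads one dictionary coefficient of one layer.

About $N2^L$ columns outside $S$ allow all layers to share one $\ell_1$ budget. As a result, for constant $\phi$, probes of probability about $1/(sL)$ are enough for population compatibility. A batch of length comparable to $sL\log N$ then misses many probes in every layer. We restrict each $\boldsymbol\theta_i$ to the span of some missed dictionary vectors.

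With orthonormal dictionaries, the supply of probes would shrink and the process would soon stop. Instead, we place a new overcomplete dictionary of $N$ vectors in the remaining subspace. Its vectors are only nearly orthogonal, so we cancel their cross terms exactly with further columns. The cancellation has negligible $\ell_1$ cost if the dimension drops by a power of $\log s$ in each batch. This permits order $\log s/\log\log s$ batches.

## 6 Conclusion

For bounded covariates in the range of Corollary 1, the sample size needed for the compatibility condition grows linearly with the number of batches, up to $\log s/\log\log s$ batches. Further adaptivity costs at most another factor $\log\log s$. Choosing among polynomially many arms with independent contexts costs only a constant factor.

Two questions remain open. The first is the factor $\log\log s$ in Corollary 1(c). The second is whether adaptivity has a price when all $\Sigma_t$ are equal, as for isotropic rows. Our adaptive lower bound does not cover that case.

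---

## Proof of Proposition 1

We first approximate a square by a weighted sum of indicators. Set $\eta=\varepsilon/20$, $\tau_j=(1+\eta)^{-j}$ and $w_j=\tau_j^2-\tau_{j+1}^2$. Let $M$ be the smallest integer with $\tau_M\le\gamma$. Then $M+1\le C_\varepsilon\log(1/\gamma)$ and $\sum_{j\ge k}w_j\le\tau_k^2$.

**Lemma 1.** *If $|f|\le1$ and $|g_j-f|\le\eta\tau_j$ for $0\le j\le M$, then $Q=\sum_{j=0}^Mw_j\mathbf 1\{|g_j|\ge\tau_j\}$ satisfies*

$$(1-4\eta)f^2-\gamma^2\le Q\le(1+4\eta)f^2 .$$

Any $\boldsymbol v$ with $\|\boldsymbol v\|_1\le1$ is the mean of a probability distribution on the $2d$ signed coordinate vectors. Let $\boldsymbol u_j$ be the average of

$$m_j=\left\lceil2\eta^{-2}\tau_j^{-2}\log\big(2(M+1)/\gamma^2\big)\right\rceil$$

independent draws from this distribution. Fix $\boldsymbol x\in[-1,1]^d$. By Hoeffding's inequality, with probability at least $1-\gamma^2$ we have $|\boldsymbol x^T(\boldsymbol u_j-\boldsymbol v)|\le\eta\tau_j$ for all $j\le M$. Define

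$$Q_{\boldsymbol v}(\boldsymbol x)=\mathbb E_{\boldsymbol u}\sum_{j=0}^Mw_j\mathbf 1\{|\boldsymbol x^T\boldsymbol u_j|\ge\tau_j\}.$$

The sum lies in $[0,1]$, so Lemma 1 gives

$$|Q_{\boldsymbol v}(\boldsymbol x)-(\boldsymbol x^T\boldsymbol v)^2|\le4\eta(\boldsymbol x^T\boldsymbol v)^2+2\gamma^2\qquad\text{for all }\boldsymbol x\in[-1,1]^d.\tag{3}$$

Over all $\boldsymbol v$, the vector $\boldsymbol u_j$ has at most $(2d)^{m_j}$ possible values. Fix one such value $\boldsymbol u$, and let $I_t=\mathbf 1\{|\boldsymbol x_t^T\boldsymbol u|\ge\tau_j\}$ and $p_t=\mathbb E[I_t\mid\mathcal F_{t-1}]$. For $\mu=\pm\eta$, the process

$$\exp\Big(\mu\sum_{t\le n}I_t-(e^\mu-1)\sum_{t\le n}p_t\Big)$$

is a nonnegative supermartingale. Since $e^\mu-1\le\mu+\mu^2$, the maximal inequality shows that, with probability at least $1-2e^{-h}$,

$$\Big|\sum_{t\le n}(I_t-p_t)\Big|\le\eta\sum_{t\le n}p_t+\frac h\eta\qquad\text{for all }n.\tag{4}$$

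Take $h=h_j=m_j\log(2d)+(j+2)\log2+\log(1/\delta)$. By a union bound, (4) holds for all $j$ and $\boldsymbol u$ with probability at least $1-\delta$. Moreover,

$$\sum_{j=0}^Mw_jh_j\le C_\varepsilon H,\qquad H\doteq\log^2(1/\gamma)\log(2d)+\log(1/\delta).$$

We multiply (4) by $w_j$, average over $\boldsymbol u_j$, sum over $j$, and apply (3). Writing $a=n\boldsymbol v^T\hat\Sigma_n\boldsymbol v$ and $\bar a=n\boldsymbol v^T\bar\Sigma_n\boldsymbol v$, we obtain

$$|a-\bar a|\le4\eta(a+\bar a)+2\eta\bar a+C_\varepsilon(n\gamma^2+H)\le4\eta|a-\bar a|+10\eta\bar a+C_\varepsilon(n\gamma^2+H).$$

As $10\eta/(1-4\eta)\le\varepsilon$, Proposition 1 follows. □

## Proof of Lemma 1

Suppose that $Q>0$, and let $k$ be the first index with $|g_k|\ge\tau_k$. Then $|f|\ge(1-\eta)\tau_k$. Hence $Q\le\tau_k^2\le(1-\eta)^{-2}f^2\le(1+4\eta)f^2$.

For the lower bound, suppose that $f\ne0$, and let $k$ be the first index with $(1+\eta)\tau_k\le|f|$. Then $k\ge1$ and $\tau_k>(1+\eta)^{-2}|f|$. All indicators with $k\le j\le M$ equal one, so $Q\ge\tau_k^2-\gamma^2$. This bound is trivially true if $k>M$. Finally, $(1+\eta)^{-4}\ge1-4\eta$. □

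## Proof of Proposition 2

We keep the notation $\eta,\tau_j,w_j,M$, now with $\gamma^2=\min\{1/n,1/4\}$. There are three key steps:

1. Place the rows in a pool that does not depend on the policy;
2. Approximate every $\boldsymbol v$ on this pool, using one entropy budget for all scales;
3. Apply a union bound over the approximations.

**Step 1.** Draw two independent copies $Z_t^+,Z_t^-$ of each $Z_t$, together with independent uniform signs $\varsigma_t$. Realize the design with $Z_t=Z_t^{\varsigma_t}$, and set

$$\boldsymbol x_t'=\pi_t(Z_1,\dots,Z_{t-1},Z_t^{-\varsigma_t}).$$

Write $a(\boldsymbol v)=\sum_t(\boldsymbol x_t^T\boldsymbol v)^2$ and $a'(\boldsymbol v)=\sum_t(\boldsymbol x_t'^T\boldsymbol v)^2$. We have $\mathbb E[a'(\boldsymbol v)\mid Z_1,\dots,Z_n]=n\boldsymbol v^T\bar\Sigma_n\boldsymbol v$. By convexity,

$$Y\le\mathbb E[Y'\mid Z_1,\dots,Z_n],\qquad Y'\doteq\sup_{\|\boldsymbol v\|_1\le1}\{|a(\boldsymbol v)-a'(\boldsymbol v)|-\varepsilon a'(\boldsymbol v)\}.\tag{5}$$

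We now condition on all pairs $(Z_t^+,Z_t^-)$. Let $\mathcal P$ consist of the vectors in the sets $\mathcal X_t(Z_t^\pm)$ and their negatives. This pool is fixed, has at most $4nK$ elements, and contains every $\boldsymbol x_t$ and $\boldsymbol x_t'$.

**Step 2.** Write $\boldsymbol v$ as the mean of a distribution $P$ on the signed coordinate vectors $\boldsymbol e$. Start from the uniform distribution $P'$, and let $\boldsymbol u$ denote the mean of the current $P'$.

In stage $j=0,\dots,M$, as long as some $\boldsymbol x\in\mathcal P$ satisfies $\boldsymbol x^T(\boldsymbol v-\boldsymbol u)>\eta\tau_j$, multiply $P'(\boldsymbol e)$ by $\exp(\eta\tau_j\boldsymbol x^T\boldsymbol e)$ and normalize. By Hoeffding's lemma, each update decreases $\mathrm{KL}(P\|P')$ by

$$\eta\tau_j\boldsymbol x^T\boldsymbol v-\log\mathbb E_{P'}e^{\eta\tau_j\boldsymbol x^T\boldsymbol e}\ge\eta\tau_j\boldsymbol x^T(\boldsymbol v-\boldsymbol u)-\frac{\eta^2\tau_j^2}2\ge\frac{\eta^2\tau_j^2}2 .$$

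The initial divergence is at most $\ell$. Therefore, the numbers $T_j$ of updates satisfy

$$\sum_{j=0}^MT_j\tau_j^2\le2\ell/\eta^2 .\tag{6}$$

Let $\boldsymbol u_j$ be the mean at the end of stage $j$. Then $|\boldsymbol x^T(\boldsymbol v-\boldsymbol u_j)|\le\eta\tau_j$ for all $\boldsymbol x\in\mathcal P$.

The vector $\boldsymbol u_j$ is determined by $\nu_0,\dots,\nu_j\in\mathbb Z_{\ge0}^{\mathcal P}$, where $\nu_k$ counts the uses of each pool vector in stage $k$. Let $|\nu|$ be the sum of the entries of $\nu$, and let $\rho=2+nK/\ell$. Then

$$\sum_\nu\rho^{-|\nu|}=(1-1/\rho)^{-|\mathcal P|}\le e^{2|\mathcal P|/\rho}\le e^{8\ell}.$$

Thus $H_j=\sum_{k\le j}(|\nu_k|\log\rho+8\ell)$ satisfies $\sum_{\nu_0,\dots,\nu_j}e^{-H_j}\le1$. For the counts generated by any $\boldsymbol v$, Equation (6) gives

$$\sum_jw_jH_j\le\sum_k\tau_k^2(T_k\log\rho+8\ell)\le C_\varepsilon\ell\log\rho .\tag{7}$$

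**Step 3.** Fix $j$ and the counts $\nu_0,\dots,\nu_j$. Let $I_t=\mathbf 1\{|\boldsymbol x_t^T\boldsymbol u_j|\ge\tau_j\}$, and define $I_t'$ in the same way from $\boldsymbol x_t'$. Given $\varsigma_1,\dots,\varsigma_{t-1}$, the difference $I_t-I_t'$ is symmetric and its absolute value is determined. Hence, for $\mu=\pm\eta$,

$$\mathbb E\exp\Big(\mu\sum_t(I_t-I_t')-\frac{\mu^2}2\sum_t(I_t-I_t')^2\Big)\le1 .$$

Since $(I_t-I_t')^2\le I_t+I_t'$, with probability at least $1-2e^{-h}$ we have

$$\Big|\sum_t(I_t-I_t')\Big|\le\frac\eta2\sum_t(I_t+I_t')+\frac h\eta .$$

For $r\ge0$, take $h=H_j+(j+2)\log2+r$. With probability at least $1-e^{-r}$, these inequalities hold for all $j$ and all counts. Summing with weights $w_j$ and using Lemma 1 and (7), we obtain, for every $\boldsymbol v$,

$$|a-a'|\le5\eta(a+a')+C_\varepsilon(\ell\log\rho+r).$$

As $10\eta/(1-5\eta)\le\varepsilon$, this gives $\mathbb P\{Y'>C_\varepsilon(\ell\log\rho+r)\}\le e^{-r}$. We integrate this tail and enlarge $C_\varepsilon$, using $\ell\log\rho\ge(\log2)^2$, to obtain $\log\mathbb E\exp(Y'/C_\varepsilon)\le\ell\log\rho$. Proposition 2 follows from (5) and Jensen's inequality. □

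## Proof of Theorem 1

By rescaling, we may assume that $x_{\max}=1$. Consider $\boldsymbol v$ in the compatibility cone with $\|\boldsymbol v\|_1=1$. Then $\|\boldsymbol v_S\|_1\ge1/4$, so A.2 gives $\boldsymbol v^T\bar\Sigma_n\boldsymbol v\ge1/(16\kappa)$. It is therefore enough to show that

$$|\boldsymbol v^T(\hat\Sigma_n-\bar\Sigma_n)\boldsymbol v|\le\frac14\boldsymbol v^T\bar\Sigma_n\boldsymbol v+\frac1{64\kappa}\qquad\text{for all }\|\boldsymbol v\|_1\le1,\tag{8}$$

since (8) implies $\boldsymbol v^T\hat\Sigma_n\boldsymbol v\ge\frac12\boldsymbol v^T\bar\Sigma_n\boldsymbol v$ on the cone. We take $\varepsilon=1/4$ throughout.

For (a), apply Proposition 1 with $\gamma^2$ equal to a sufficiently small constant times $1/\kappa$.

For (b), Proposition 2 and Markov's inequality show that, with probability at least $1-\delta$,

$$\frac Yn\le C\,\frac{\log(2+Kn/\ell)}{n/\ell}+C\,\frac{\log(1/\delta)}n .$$

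The function $\log(2+Kx)/x$ is decreasing. At $x=C'\kappa\log(2\kappa K)$, with $C'\ge2$, its value is at most $C\log C'/(C'\kappa)$. Hence (1), with a large enough constant, implies (8).

For (c), condition on the history before batch $j$. Its $n_j$ rows then form a $1$-armed design. Let $Y_j$ be the corresponding quantity in Proposition 2. We have $Y\le\sum_jY_j$. By successive conditioning and concavity,

$$\log\mathbb E\exp(Y/C)\le\sum_{j=1}^J\ell\log(2+n_j/\ell)\le J\ell\log\Big(2+\frac n{J\ell}\Big).$$

The argument for (b) now applies with $K=1$ and $J\ell$ in place of $\ell$. □

## Proof of Theorem 2

There are four key steps:

1. Define the columns;
2. Define the sampling distribution of each batch;
3. Verify the compatibility condition for each of these distributions;
4. Construct the kernel vector.

We will use two lemmas, which are proved afterwards. The first represents Euclidean inner products exactly by bounded vectors. It is a Grothendieck-type factorization obtained from Kashin's theorem (compare Lyubarskii and Vershynin [2010]).

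**Lemma 2.** *There is a universal constant $\omega\in(0,1]$ with the following property. For every $N$, with $B=3N$, there are an $N$-dimensional subspace $V\subset\mathbb R^B$ and maps $F,G$ from the unit sphere of $V$ to $[-1,1]^B$ such that, for all unit vectors $\boldsymbol a,\boldsymbol\theta\in V$,*

$$\|\boldsymbol\theta\|_1\ge\omega\sqrt B,\qquad F(\boldsymbol a)^TG(\boldsymbol\theta)=\omega^2B\,\boldsymbol a^T\boldsymbol\theta .$$

**Lemma 3.** *There is a universal constant $C_0$ with the following property. Let $N\ge2$ and $q\ge1$ be integers. Every Euclidean space of dimension at least $C_0q\log N$ contains unit vectors $\boldsymbol a_1,\dots,\boldsymbol a_N$ such that, writing $A\boldsymbol b=\sum_kb_k\boldsymbol a_k$:*

- *(i) $|\boldsymbol a_k^T\boldsymbol a_{k'}|\le q^{-1/2}$ for $k\ne k'$;*
- *(ii) $\|A\boldsymbol b\|_2\ge\frac12\|\boldsymbol b\|_2$ for every $q$-sparse $\boldsymbol b$;*
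- *(iii) $\|A\boldsymbol b\|_2\le2\|\boldsymbol b\|_2+2q^{-1/2}\|\boldsymbol b\|_1$ for every $\boldsymbol b$.*

Set

$$\alpha=\omega^3/4,\qquad\phi_0^2=\alpha^2/192,\qquad c_1=10^{-6}\phi_0^2 .$$

Throughout the proof, $s$ is sufficiently large. We replace $J$ by $\min\{J,\lfloor\log s/(100\log\log s)\rfloor\}$, leaving any remaining batches empty. The minimum in (2) is then at most $200J$. Define

$$N=\lfloor s^{1/4}\rfloor,\qquad B=3N,\qquad L=\Big\lfloor\frac{\log d}{10}\Big\rfloor,\qquad p=\frac{\phi^2}{\phi_0^2\,sL}\le\frac1{sL}.$$

Split the $n$ rows as evenly as possible among the $J$ batches. Since $L\ge(\log d)/20$ and $\log N\ge(\log s)/5$, Equation (2) shows that every batch size $n_j$ satisfies

$$n_jp\le\tfrac14\log N .\tag{9}$$

Next, define

$$R=\lceil\log^8s\rceil,\qquad D_j=R^{J-j},\qquad r_j=\big\lceil\sqrt{D_j}\,\log^3s\big\rceil,\qquad q_j=(24r_j)^2 .$$

We have $D_J=1$ and $D_0\le s^{0.09}\le\sqrt N$. For $1\le j\le J$, we also have

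$$r_j\le N,\qquad D_j\le q_j,\qquad C_0q_j\log N\le CD_j\log^7s\le D_{j-1}.\tag{10}$$

**Step 1: The columns.** We use three disjoint families of columns. Each defines linear functions of $\boldsymbol v\in\mathbb R^d$ for every layer $i\in[L]$.

*Significant columns.* Partition $S$ into $LB$ nonempty cells $S_{i,l}$, where $i\in[L]$ and $l\in[B]$. Define $\boldsymbol\theta_i(\boldsymbol v)\in\mathbb R^B$ by

$$\boldsymbol\theta_i(\boldsymbol v)_l=L\sqrt B\sum_{m\in S_{i,l}}v_m .$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^S$ onto the vectors that are constant on each cell. Then

$$\|\Pi\boldsymbol v_S\|_1=\frac1{L\sqrt B}\sum_i\|\boldsymbol\theta_i(\boldsymbol v)\|_1\le\frac1L\sum_i\|\boldsymbol\theta_i(\boldsymbol v)\|_2 .\tag{11}$$

*Sign columns.* These are indexed by pairs $(l,\boldsymbol u)\in[B]\times\{-1,1\}^L$. Define $\boldsymbol z_i(\boldsymbol v)\in\mathbb R^B$ by

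$$\boldsymbol z_i(\boldsymbol v)_l=\sum_{\boldsymbol u}u_i\,v_{(l,\boldsymbol u)} .$$

*Correction columns.* Partition $[L]$ into at most $\lceil\log N\rceil$ groups, each of size at most $\lceil L/\log N\rceil$. For each $j\in[J]$ and each group $\Gamma$, include a column $(j,\Gamma,\boldsymbol\zeta)$ for every tuple $\boldsymbol\zeta=(\boldsymbol\zeta_i)_{i\in\Gamma}$ of signed coordinate vectors of $\mathbb R^N$. For $i\in\Gamma$, define

$$\boldsymbol b_{i,j}(\boldsymbol v)=r_j\sum_{\boldsymbol\zeta}v_{(j,\Gamma,\boldsymbol\zeta)}\,\boldsymbol\zeta_i\in\mathbb R^N,\qquad\text{so that}\qquad\|\boldsymbol b_{i,j}(\boldsymbol v)\|_1\le r_j\|\boldsymbol v_{S^c}\|_1 .\tag{12}$$

The number of sign and correction columns is at most

$$3N2^L+J\lceil\log N\rceil\cdot2Ne^{2L}\le\sqrt d\le d-s,$$

so they fit in $S^c$. All unused columns are identically zero.

**Step 2: The sampling distributions.** We identify a row $\boldsymbol x$ with the linear form $\boldsymbol v\mapsto\boldsymbol x^T\boldsymbol v$. Take $V,F,G$ from Lemma 2. For each layer, we will construct subspaces

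$$V\supset V_{i,0}\supset V_{i,1}\supset\dots\supset V_{i,J},\qquad\dim V_{i,j}=D_j,$$

where $V_{i,0}$ is fixed and $V_{i,j}$ is determined by the first $j$ batches.

Before batch $j$, apply Lemma 3 in $V_{i,j-1}$ with $q=q_j$, which is allowed by (10). Let $A_{i,j}$ be the resulting $B\times N$ matrix, and write $\boldsymbol a_k$ for its columns. Define the linear forms

$$\begin{aligned}
h_{i,k}(\boldsymbol v)&=F(\boldsymbol a_k)^T\boldsymbol z_i(\boldsymbol v)-\alpha\sum_{k'\ne k}(\boldsymbol a_k^T\boldsymbol a_{k'})\,\boldsymbol b_{i,j}(\boldsymbol v)_{k'},&&k\in[N],\\
g_{i,k}(\boldsymbol v)&=F(\boldsymbol a_k)^T\boldsymbol z_i(\boldsymbol v)-\alpha\,\boldsymbol a_k^TA_{i,j}\boldsymbol b_{i,j}(\boldsymbol v),&&k\in[N],\\
f_{i,l}(\boldsymbol v)&=\big(\boldsymbol\theta_i(\boldsymbol v)-A_{i,j}\boldsymbol b_{i,j}(\boldsymbol v)\big)_l,&&l\in[B].
\end{aligned}$$

The forms $h_{i,k}$ are the probes. Collecting the forms of layer $i$ into vectors, we have

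$$\boldsymbol h_i-\boldsymbol g_i=\alpha\,\boldsymbol b_{i,j},\qquad\boldsymbol\theta_i=\boldsymbol f_i+A_{i,j}\boldsymbol b_{i,j}.\tag{13}$$

The coefficients of a probe have absolute value at most $1$ on the sign columns. By Lemma 3(i), they have absolute value at most $\alpha r_jq_j^{-1/2}\le1$ on the correction columns. The coefficients of $g_{i,k}$ and $f_{i,l}$ have absolute value at most $\max\{r_j,L\sqrt B\}\le NL$.

In batch $j$, rows are drawn independently from the following distribution:

- each probe $h_{i,k}$ has probability $p$;
- each of the forms $g_{i,k}/(NL)$ and $f_{i,l}/(NL)$ has probability $p(NL)^2$;
- with the remaining probability, the row is $\boldsymbol v\mapsto\frac12\boldsymbol\xi^T(I-\Pi)\boldsymbol v_S$, where $\boldsymbol\xi$ is uniform on $\{-1,1\}^S$.

The first two types have total probability at most $5(NL)^3p\le5N^3L^2/s\le1/2$. Thus the distribution is well defined. All its rows lie in $[-1,1]^d$. We let the filtration record which form was drawn.

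After batch $j$, choose a set $P_{i,j}\subset[N]$ of $D_j$ indices whose probes $h_{i,k}$ were not drawn. If there are too few such indices, declare a failure and take $P_{i,j}=[D_j]$. In either case, set

$$V_{i,j}=\operatorname{span}\{\boldsymbol a_k:k\in P_{i,j}\}.$$

This subspace has dimension $D_j$ by Lemma 3(ii). The design is now fully defined.

**Step 3: Population compatibility.** Fix any history and any time $t$ in batch $j$. Let

$$W_i=\|\boldsymbol h_i(\boldsymbol v)\|_2^2+\|\boldsymbol g_i(\boldsymbol v)\|_2^2+\|\boldsymbol f_i(\boldsymbol v)\|_2^2 .$$

By the definition of the sampling distribution,

$$\boldsymbol v^T\Sigma_t\boldsymbol v\ge p\sum_{i=1}^LW_i+\frac18\|(I-\Pi)\boldsymbol v_S\|_2^2 .\tag{14}$$

Consider $\boldsymbol v$ with $\|\boldsymbol v_S\|_1=1$ and $\|\boldsymbol v_{S^c}\|_1\le3$. If $\|(I-\Pi)\boldsymbol v_S\|_1\ge1/2$, then the last term in (14) is at least $1/(32s)\ge\phi^2/s$.

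Otherwise, (11) gives $\frac1L\sum_i\|\boldsymbol\theta_i\|_2\ge1/2$. By (13), Lemma 3(iii) and (12),

$$\|\boldsymbol\theta_i\|_2\le\|\boldsymbol f_i\|_2+\frac2\alpha\big(\|\boldsymbol h_i\|_2+\|\boldsymbol g_i\|_2\big)+\frac{6r_j}{\sqrt{q_j}}\le\frac{2\sqrt3}\alpha\sqrt{W_i}+\frac14 .$$

Averaging over $i$ and applying the Cauchy–Schwarz inequality, we have $\frac1L\sum_iW_i\ge\alpha^2/192=\phi_0^2$. The first term in (14) is then at least $pL\phi_0^2=\phi^2/s$.

Therefore $\phi^2(\Sigma_t)\ge\phi^2$ for every history, including those with a failure.

**Step 4: The kernel vector.** We first bound the probability of a failure. Given the earlier batches, let $U$ be the number of probes of layer $i$ that are not drawn in batch $j$. By (9),

$$\mathbb EU=N(1-p)^{n_j}\ge N^{2/3}\ge2D_j .$$

Since $(1-2p)^{n_j}\le(1-p)^{2n_j}$, we have $\mathrm{Var}(U)\le\mathbb EU$. Chebyshev's inequality gives $\mathbb P\{U<D_j\}\le4N^{-2/3}$. As $L\le s^{1/10}$, the total failure probability is at most $4JLN^{-2/3}\le s^{-1/20}$.

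Suppose that no failure occurs. Choose a unit vector $\boldsymbol\theta_i^*\in V_{i,J}$ for every layer. For each $j\in[J]$, this vector belongs to $V_{i,j}$. Hence $\boldsymbol\theta_i^*=A_{i,j}\boldsymbol b_{i,j}^*$ for some $\boldsymbol b_{i,j}^*$ supported on $P_{i,j}$. Lemma 3(ii) gives $\|\boldsymbol b_{i,j}^*\|_2\le2$, and so $\|\boldsymbol b_{i,j}^*\|_1\le2\sqrt{D_j}$. We define $\boldsymbol v$ on each family of columns in turn, and set it to zero on the unused columns.

On $S$, let $\boldsymbol v$ be constant on each cell, with $\boldsymbol\theta_i(\boldsymbol v)=\boldsymbol\theta_i^*$. By the equality in (11) and Lemma 2,

$$\|\boldsymbol v_S\|_1\ge\omega .\tag{15}$$

For the sign columns, let $\mathbb Q_l$ be the product distribution on $\{-1,1\}^L$ whose $i$th coordinate has mean $G(\boldsymbol\theta_i^*)_l$. Set $v_{(l,\boldsymbol u)}=\frac\omega{4B}\mathbb Q_l(\boldsymbol u)$. These coordinates have total $\ell_1$ norm $\omega/4$, and $\boldsymbol z_i(\boldsymbol v)=\frac\omega{4B}G(\boldsymbol\theta_i^*)$. By Lemma 2,

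$$F(\boldsymbol a)^T\boldsymbol z_i(\boldsymbol v)=\alpha\,\boldsymbol a^T\boldsymbol\theta_i^*\qquad\text{for every unit vector }\boldsymbol a\in V.\tag{16}$$

For the correction columns, note that $\boldsymbol b_{i,j}^*/(2\sqrt{D_j})$ lies in the unit $\ell_1$ ball. It is therefore the mean of a random signed coordinate vector. Let $\mathbb Q_{j,\Gamma}$ be the product of these distributions over $i\in\Gamma$, and set

$$v_{(j,\Gamma,\boldsymbol\zeta)}=\frac{2\sqrt{D_j}}{r_j}\,\mathbb Q_{j,\Gamma}(\boldsymbol\zeta).$$

Then $\boldsymbol b_{i,j}(\boldsymbol v)=\boldsymbol b_{i,j}^*$ for all $i$ and $j$. These coordinates have total $\ell_1$ norm at most $2J\lceil\log N\rceil/\log^3s\le\omega/4$. Combining with (15), we have

$$\|\boldsymbol v_{S^c}\|_1\le\omega/2\le\tfrac12\|\boldsymbol v_S\|_1 .$$

Finally, consider the rows of any batch $j$. Rows of the third type vanish at $\boldsymbol v$, because $\Pi\boldsymbol v_S=\boldsymbol v_S$. We have $\boldsymbol f_i(\boldsymbol v)=0$ by the choice of $\boldsymbol b_{i,j}^*$, and $\boldsymbol g_i(\boldsymbol v)=0$ by (16). Equation (13) then gives $\boldsymbol h_i(\boldsymbol v)=\alpha\boldsymbol b_{i,j}^*$. This vector is supported on $P_{i,j}$, and none of those probes was drawn. Therefore $\boldsymbol X\boldsymbol v=0$. □

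## Proof of Lemma 2

We use Kashin's theorem in the following form (Kashin [1977]; Szarek [1978]; see Pisier [1989, Chapter 6]). There is a universal $\omega\in(0,1]$ such that, with probability greater than $1/2$, a uniformly random $2N$-dimensional subspace $E\subset\mathbb R^{B}$, $B=3N$, satisfies

$$\|\boldsymbol y\|_1\ge\omega\sqrt B\,\|\boldsymbol y\|_2\qquad\text{for all }\boldsymbol y\in E.\tag{17}$$

Take a uniformly random orthogonal decomposition $\mathbb R^B=V\oplus U_1\oplus U_2$ into three $N$-dimensional subspaces. With positive probability, both $V\oplus U_1$ and $V\oplus U_2$ satisfy (17). Fix such a decomposition. The first claim follows immediately.

For a unit vector $\boldsymbol a\in V$, the functional $\boldsymbol y\mapsto\omega\sqrt B\,\boldsymbol a^T\boldsymbol y$ is bounded by $\|\boldsymbol y\|_1$ on $V\oplus U_2$. By the Hahn–Banach theorem, it has an extension given by a vector $F(\boldsymbol a)\in[-1,1]^B$. Thus $F(\boldsymbol a)\in\omega\sqrt B\,\boldsymbol a+U_1$.

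In the same way, we obtain $G(\boldsymbol\theta)\in[-1,1]^B$ with $G(\boldsymbol\theta)\in\omega\sqrt B\,\boldsymbol\theta+U_2$. The second claim follows from the orthogonality of $V$, $U_1$ and $U_2$. □

## Proof of Lemma 3

Identify the space with $\mathbb R^D$, and let $A$ have independent entries that are uniform on $\{-D^{-1/2},D^{-1/2}\}$. Its columns are unit vectors. By Hoeffding's inequality, (i) fails with probability at most $N^2e^{-D/(2q)}$, which is below $1/4$ for large $C_0$.

By Baraniuk et al. [2008, Theorem 5.2], if $D\ge C_0q\log N$ with $C_0$ large, then with probability at least $1/2$ every $q$-sparse $\boldsymbol b$ satisfies

$$\tfrac12\|\boldsymbol b\|_2\le\|A\boldsymbol b\|_2\le2\|\boldsymbol b\|_2 .$$

Fix a matrix with both properties. It satisfies (i) and (ii).

For (iii), split $\boldsymbol b$ into blocks $\boldsymbol b^{(0)},\boldsymbol b^{(1)},\dots$ of $q$ coordinates, in decreasing order of absolute value. For $m\ge1$, we have $\|\boldsymbol b^{(m)}\|_2\le q^{-1/2}\|\boldsymbol b^{(m-1)}\|_1$. Summing the bounds $\|A\boldsymbol b^{(m)}\|_2\le2\|\boldsymbol b^{(m)}\|_2$ gives (iii). □

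## Proof of Corollary 1

In the stated range, $s\le\kappa\le s^3$. Hence $\log(2\kappa)\asymp\log s$, and $\log(2\kappa K)\asymp\log s$ for $K\le s$. The upper bounds follow from Theorem 1 with $\delta=1/2$. The lower bounds follow from Theorem 2. For (a), note that the design with $J=1$ is i.i.d., and is therefore $K$-armed for every $K\ge1$. □

## Proof of Corollary 2

By the sub-Gaussian martingale inequality and a union bound, $\|\boldsymbol X^T\boldsymbol\epsilon/n\|_\infty\le\lambda/2$ with probability at least $1-\delta$. On this event, the optimality of $\hat{\boldsymbol\beta}$ shows that $\boldsymbol v=\hat{\boldsymbol\beta}-\boldsymbol\beta^{true}$ satisfies

$$\boldsymbol v^T\hat\Sigma_n\boldsymbol v+\lambda\|\boldsymbol v_{S^c}\|_1\le3\lambda\|\boldsymbol v_S\|_1 .$$

Thus $\boldsymbol v$ lies in the compatibility cone. On the event of Theorem 1, we obtain $\phi^2\|\boldsymbol v_S\|_1^2/(2s)\le3\lambda\|\boldsymbol v_S\|_1$. Therefore $\|\boldsymbol v\|_1\le4\|\boldsymbol v_S\|_1\le24s\lambda/\phi^2$. □

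## Reference

Ariu, K., Abe, K., and Proutière, A. Thresholded Lasso bandit. *International Conference on Machine Learning*, 2022.

Baraniuk, R., Davenport, M., DeVore, R., and Wakin, M. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28(3):253–263, 2008.

Bastani, H. and Bayati, M. Online decision making with high-dimensional covariates. *Operations Research*, 68(1):276–294, 2020.

Błasiok, J., Lopatto, P., Luh, K., Marcinek, J., and Rao, S. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. arXiv:1903.12135, 2019.

Bourgain, J. An improved estimate in the restricted isometry problem. *Geometric Aspects of Functional Analysis*, 65–70, 2014.

Brugiapaglia, S., Dirksen, S., Jung, H. C., and Rauhut, H. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Applied and Computational Harmonic Analysis*, 2021. arXiv:2005.06994.

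Burstein, W., Iosevich, A., and Krause, B. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.

Haghtalab, N., Roughgarden, T., and Shetty, A. Smoothed analysis with adaptive adversaries. *IEEE Symposium on Foundations of Computer Science*, 2021.

Haviv, I. and Regev, O. The restricted isometry property of subsampled Fourier matrices. *Geometric Aspects of Functional Analysis*, 163–179, 2017.

Kashin, B. S. Diameters of some finite-dimensional sets and classes of smooth functions. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 41(2):334–351, 1977.

Lee, H., Hwang, T., and Oh, M. Lasso bandit with compatibility condition on optimal arm. *International Conference on Learning Representations*, 2025.

Lyubarskii, Y. and Vershynin, R. Uncertainty principles and vector quantization. *IEEE Transactions on Information Theory*, 56(7):3491–3501, 2010.

Oh, M., Iyengar, G., and Zeevi, A. Sparsity-agnostic Lasso bandit. *International Conference on Machine Learning*, 2021.

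Pisier, G. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

Rakhlin, A., Sridharan, K., and Tewari, A. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 161:111–153, 2015.

Rudelson, M. and Zhou, S. Reconstruction from anisotropic random measurements. *IEEE Transactions on Information Theory*, 59(6):3434–3447, 2013.

Szarek, S. J. On Kashin's almost Euclidean orthogonal decomposition of $\ell_n^1$. *Bulletin de l'Académie Polonaise des Sciences*, 26:691–694, 1978.

van de Geer, S. A. and Bühlmann, P. On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics*, 3:1360–1392, 2009.

Wang, X., Wei, M. M., and Yao, T. Minimax concave penalized multi-armed bandit model with high-dimensional covariates, with supplement. *International Conference on Machine Learning*, 2018.

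Zhang, T. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2:527–550, 2002.
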